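# Identification of Hidden Multirobot Systems Using One Probe and One Visible Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much of a robot team can be identified when almost all of it is out of sight. The robots are planar single integrators that filter a proportional goal controller through a control barrier function quadratic program. An observer steers one probe, which the robots treat as an obstacle, and records the exact position of one robot. We prove that, among teams with generic initial positions, one arbitrarily short record determines every robot on a chain of active constraints from the visible robot to the probe. It determines the number of these robots, their trajectories, active constraints and safety parameters, and the goal and gain of each one that has a single active constraint. It also determines the paths of the other agents they are actively avoiding. Conversely, these data determine the record. Uniqueness is global, and holds for all parameter values and for unknown constraint graphs with cycles. An arbitrarily small random perturbation of an analytic probe path provides enough excitation. If there are at most $N$ robots and static obstacles, and the active constraints stay fixed and independent, almost any $14N+1$ sampling times suffice.

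## 1 Introduction

Robot teams commonly avoid collisions by passing a task controller through a quadratic program (QP) with control barrier function constraints [1]. Grover, Liu and Sycara [2] asked when an observer can recover the task parameters from the resulting motion. With all positions measured and the constraints known, they related the answer to the number of active constraints. In particular, a robot with two independent active constraints moves independently of its goal. They concluded that interaction obstructs identification, and proposed studying which interventions by an external robot would make it easier.

We show that the same interactions let an observer identify robots that it never sees. Draw an arc from each robot to every agent whose constraint is active for it. The observer watches one robot and moves one probe. Our main result, Theorem 8, says that this determines all robots on directed walks from the visible robot to the probe, however many there are. A robot with two active constraints still conceals its own goal. However, it reveals its position, its safety parameters and both of its neighbors, and it passes on the information needed to identify the robots behind it. The theorem assumes noise-free data, a sufficiently rich probe path, and generic initial positions in both the true team and any rival explanation. Any other moving obstacles must satisfy polynomial differential equations, which need not be known.

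Earlier results for these controllers concern observed agents or their immediate obstacles. Parameters that cannot be recovered exactly are bounded in [3], and constraint parameters are estimated in [4]. Nguyen, Li, Qu and Tomlin [5] recover an unknown obstacle from a filtered action when the nominal action and the barrier are known. For other interaction models, occluded agents have been estimated from visible ones by learning [6] and by inverse games [7], without, to our knowledge, a uniqueness theorem. Network identifiability theory assumes a known graph, and treats linear networks [8], nonlinear networks with every node excited [9, 10], or local identifiability [11]. Here the graph and its size are unknown, there is one input agent and one measured agent, and the conclusion is global. The coupling is fixed by the QP, so it cannot be assumed generic.

We borrow several ideas. Recovering hidden structure from complex singularities goes back to Fefferman's work on generic feedforward neural networks [12]. Replacing all inputs by one rich input is due to Sussmann [13], and we use differential algebra in the spirit of Ljung and Glad [14]. The sample count follows Sontag's argument [15]. The new step is to propagate the freedom of the probe from robot to robot through the residues of the QP solution. This works in the presence of feedback, and for mutually constrained robots, whose separation the probe cannot influence.

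Section 2 defines the excitation that we need. Section 3 reviews the controller and Section 4 formulates the problem. Section 5 solves the KKT conditions for one and two active constraints. Section 6 computes the residues of these solutions and shows that they distinguish different robots. Section 7 proves the main theorem and its sampled version, and Section 8 concludes.

## 2 Excitation for Identification of Hidden Robots

Persistency of excitation excludes linear relations among regressors. Since hidden positions enter nonlinearly, we exclude polynomial relations.

**Definition 1 (Rich path).** A real-analytic path $p=(p^1,p^2)$, defined near $t=0$, is *rich* if no nonzero real polynomial in $p^1,p^2$ and their derivatives vanishes identically.

**Lemma 1.**

(a) Let $p_0$ be analytic, let $\varepsilon>0$, and let $\xi_0,\xi_1,\dots$ be independent and uniform on $[-1,1]^2$. Then $p(t)=p_0(t)+\varepsilon\sum_n\xi_nt^n/n!$ is almost surely rich.

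(b) Let $p$ be rich. Let $L\supset\mathbb C$ be a field of meromorphic germs at $t=0$, of finite transcendence degree, whose derivatives lie in $L(p)$. Then $p^1,p^2$ are algebraically independent over $L$.

*Proof.* Let $M$ be a field of germs whose derivatives lie in $M(p)$, and put $M_n=M(p,\dot p,\dots,p^{(n)})$. Suppose that the coordinates of $p$ and its derivatives are algebraically dependent over $M$. Then, for some $j$, one coordinate of $p^{(j)}$ is algebraic over the other coordinate and $M_{j-1}$, where $M_{-1}=M$. Differentiating its minimal polynomial repeatedly shows that each further order adds at most one to the transcendence degree. Hence $\operatorname{trdeg}_M M_n\le n+O(1)$.

(a) Almost surely the Taylor coefficients of $p$ are algebraically independent over $\mathbb Q$. If $p$ satisfied a relation, take $M$ to be the field generated by its finitely many coefficients. Relations between germs hold for their values at $0$, so $2n+2\le n+O(1)$, which is false.

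(b) Take $M=L$. A dependence would give $\operatorname{trdeg}_{\mathbb C}M_n\le n+O(1)$, whereas richness gives at least $2n+2$. ∎

## 3 Collision Avoidance with Barrier Constraints

A *scene* consists of finitely many *agents* in the plane: robots, obstacles and one probe. The obstacles follow prescribed paths, and the probe follows $p(t)$. Robot $i$ has a goal $g_i\in\mathbb R^2$, a gain $k_i>0$, a barrier gain $\gamma_i>0$ and a safety margin $D_i>0$. Write

$$r_{ij}=x_j-x_i,\qquad \hat u_i=k_i(g_i-x_i),\qquad \beta_i=\tfrac12\gamma_iD_i^2 .$$

The robot moves according to

$$\dot x_i=\arg\min_u|u-\hat u_i|^2\quad\text{subject to}\quad r_{ij}\cdot u\le\tfrac{\gamma_i}{2}|r_{ij}|^2-\beta_i\quad\text{for all agents }j\ne i. \tag{1}$$

The model of [2] is the case of a common $\gamma$ and $D$.

We write $i\to j$, and call $j$ a *neighbor* of $i$, if constraint $j$ is active for robot $i$ at $t=0$. These arcs form the *active graph*. A robot is *single* if it has one neighbor and *double* if it has two.

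## 4 Identification Problem Formulation

The observer knows the form (1), the probe path, and the trajectory of one *visible* robot $v$. We call this trajectory the *record*. Every scene considered, true or hypothetical, satisfies the following assumptions.

**Assumption 1.** Initially $|r_{ij}|>D_i$ for every robot $i$ and agent $j\neq i$. Each coordinate of each obstacle is analytic and satisfies some nonzero polynomial differential equation.

**Assumption 2 (Generic start).** The initial coordinates of the agents are algebraically independent over the field generated over $\mathbb Q$ by the robots' parameters in that scene.

**Assumption 3.** The probe path is rich.

Assumption 1 allows static obstacles and those driven by an unknown rational control law. It prevents a hypothetical obstacle from simply replaying the effect of the probe. Assumption 2 holds for every choice of parameters and almost every initial configuration. It requires no independence between two different scenes.

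**Definition 2 (Core).** The *core* is the set of robots on directed walks from $v$ to the probe. Its *boundary* is the set of neighbors of core robots that are not in the core.

Two scenes *have the same core* if there is a bijection between their cores and boundaries that maps core onto core, visible robot to visible robot and probe to probe, and preserves:

1. the initial positions of core robots and the paths of boundary agents near $t=0$;
2. the arcs leaving core robots;
3. $\gamma_i$ and $D_i$ for every core robot;
4. $g_i$ and $k_i$ for every single core robot.

The question is whether equal records force two scenes to have the same core.

## 5 Explicit Dynamics from the KKT Conditions

**Lemma 2.** Every robot has at most two neighbors. Near $t=0$ the active sets are constant and all trajectories are analytic.

*Proof.* By the KKT conditions and Carathéodory's theorem, at $t=0$ the solution of (1) is $u=\hat u_i-\sum_{j\in I}\mu_jr_{ij}$, with all $\mu_j>0$, the constraints in $I$ active, and their normals independent. Thus $|I|\le2$, and $u$ is rational in the parameters and the positions of $i$ and $I$. For $j\notin I$, equality in constraint $j$ would be a nontrivial quadratic equation in $x_j(0)$, contrary to Assumption 2. The multipliers and the remaining slacks are therefore positive, and the same formula solves the QP nearby. ∎

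We use the complex coordinates $z(x)=x^1+\mathrm ix^2$ and $w(x)=x^1-\mathrm ix^2$, and abbreviate $z_c=z(x_c)$ and $w_c=w(x_c)$. The dot product is extended bilinearly, so $|x|^2=z(x)w(x)$. Let $f_b$ denote the velocity of robot $b$.

If $b$ is single with neighbor $a$, and $r=r_{ba}$, then

$$z(f_b)=z(\hat u_b)+\frac{\gamma_b}{2}z(r)-\frac{\beta_b+\hat u_b\cdot r}{w(r)}, \tag{2}$$

and the same holds with $z$ and $w$ exchanged.

Suppose that $b$ is double with neighbors $a$ and $l$. Let $\ell$ be the line through $x_b$ and $x_l$, with unit tangent $e$ and unit normal $\nu$. Put $s(x)=e\cdot(x-x_b)$, $q(x)=\nu\cdot(x-x_b)$ and $d=s(x_l)$. The barycentric coordinates on $\ell$ are $\lambda_l=s/d$ and $\lambda_b=1-\lambda_l$. The two active constraints give

$$e\cdot f_b=\frac{\gamma_b}{2}d-\frac{\beta_b}{d},\qquad \nu\cdot f_b=\frac{Q_b(x_a)}{q(x_a)}, \tag{3}$$

where

$$\begin{aligned}Q_b(x)&=\frac{\gamma_b}{2}|x-x_b|^2-\beta_b-\big(s(x)-s(x_b)\big)\,e\cdot f_b\\&=\frac{\gamma_b}{2}(x-x_b)\cdot(x-x_l)-\beta_b\lambda_b(x).\end{aligned} \tag{4}$$

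Finally, an arc $i\to j$ gives

$$\frac{d}{dt}|r_{ij}|^2=2r_{ij}\cdot\dot x_j-\gamma_i(|r_{ij}|^2-D_i^2). \tag{5}$$

If also $j\to i$, the first term equals $-\gamma_j(|r_{ij}|^2-D_j^2)$. The distance of such a *mutual* pair then obeys an autonomous equation, and is strictly decreasing near $t=0$.

## 6 Residue-based Analysis of the Active Constraints

Fix two scenes $\Sigma,\Sigma'$ with the same probe path. We identify two agents, one from each scene, if their trajectories agree near $t=0$, and call such an agent *shared*. A priori, a shared agent may have different neighbors and parameters in the two scenes.

Choose a fixed point $o$ whose coordinates are algebraically independent of all parameters and initial positions of both scenes. We count it as a shared obstacle that imposes no constraint.

Let $E$ be the field generated over $\mathbb C$ by all obstacle coordinates and their derivatives. Let $L$ be generated by $E$ and the robot coordinates of both scenes, and put $K=L(p)$. Lemma 1(b) applies to $L$. Hence $K$ has a derivation $\partial$ that equals $d/dt$ on $L$ and satisfies $\partial p=0$. Write $f_c=\partial x_c$ for every agent. Equation (5) also holds for $\partial$, with $f_j$ in place of $\dot x_j$.

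We use two standard facts about derivations in characteristic zero. They extend uniquely to algebraic extensions, and a derivation that kills a field kills everything algebraic over it. We say that a derivation *moves* a point or agent if it does not kill its coordinates.

### 6.1 Arms

The distance of a mutual pair cannot be varied, so such robots must be moved together, like a linkage.

**Definition 3 (Arm).** An *arm* in $\Sigma$ is a sequence $(a_1,\dots,a_h;m)$ of distinct agents, with $h\geq1$, such that $a_i,a_{i+1}$ are mutual for $i<h$, and $a_h\to m$. We also count $(\text{probe};o)$ as an arm. The $a_i$ are the *joints*, $m$ is the *anchor*, and we call this an arm *for* $a=a_h$.

Put $a_{h+1}=m$ and

$$\zeta_i=z_{a_i}-z_{a_{i+1}},\qquad \rho_i=|x_{a_i}-x_{a_{i+1}}|^2,\qquad \zeta=\zeta_h,\qquad\rho=\rho_h.$$

Let $F$ be generated by $E$, the $\rho_i$, and the coordinates of all agents of either scene that are not joints. Then $K=F(\zeta_1,\dots,\zeta_h)$, because $w_{a_i}-w_{a_{i+1}}=\rho_i/\zeta_i$.

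The arm is *admissible* if:

- $\zeta_1,\dots,\zeta_h$ are algebraically independent over $F$;
- $m$ is shared whenever $a$ is shared.

Informally, the first condition says that the arm can be flexed without changing anything else in either scene. By Lemma 1(b), the arm $(\text{probe};o)$ is admissible.

For the rest of this section, fix an admissible arm and an algebraic closure $\bar F$. The position $x_a$ runs over the circle

$$\Gamma=\{x:|x-x_m|^2=\rho\},$$

whose points over $\bar F$ are parametrized by $\zeta\in\bar F\setminus\{0\}$. We regard velocities as rational functions of $\zeta$ with coefficients in $\bar F(\zeta_1,\dots,\zeta_{h-1})$. A *pole on $\Gamma$* means a pole at one of these points.

A robot is a *listener* in a scene if it is not a joint and, in that scene, has an arc to $a$ and to no other joint.

**Lemma 3.** Let $c$ be an agent of either scene that is not a joint.

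(a) If $c$ is not a listener in that scene, then $f_c$ has no pole on $\Gamma$.

(b) Unless $c$ is the anchor and is a single listener in that scene, $f_c=O(\zeta)$ as $\zeta\to\infty$ and $f_c=O(1/\zeta)$ as $\zeta\to0$.

*Proof.* If $c$ has no arc to a joint, then $f_c\in F^2$. Otherwise its velocity is a ratio of polynomials in the positions. The denominator is $|r_{cj}|^2$ for a single robot and $\det(r_{cj},r_{cj'})$ for a double robot.

(a) Take the least $i$ with $c\to a_i$. Then $i<h$. Substitute a point $\pi\in\Gamma$ for $x_a$. As $\zeta_i$ varies, $x_{a_i}$ runs over a circle, while $x_c$ and any second neighbor stay fixed. No nonconstant affine function vanishes on a circle. So the denominator remains nonzero unless the second neighbor is $a$ and $\pi=x_c$. In that case the scene contains $c$, $a$ and hence $m$, and $|x_c-x_m|^2=|x_a-x_m|^2$. This contradicts Assumption 2.

(b) As $\zeta\to\infty$, every joint has $z$-coordinate $\zeta+O(1)$ and a convergent $w$-coordinate. The limits of different joints are different.

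For a single robot, the limit of $w(r)$ in (2) is nonzero unless $c=m$ and its neighbor is $a$. This gives the bound. For a double robot, the determinant has order exactly $\zeta$, and the numerators in Cramer's rule are $O(\zeta^2)$. The case $\zeta\to0$ follows by exchanging $z$ and $w$. ∎

For $\pi\in\Gamma$ define

$$V_\pi\varphi=\operatorname*{Res}_{\zeta=\zeta(\pi)}\partial\varphi,\qquad\varphi\in\bar F. \tag{6}$$

Since taking a residue is $\bar F$-linear, $V_\pi$ is a derivation. It kills $E$, and it kills every $\rho_i$. Indeed, $\partial\rho_i\in F$ for mutual pairs and for the probe arm. In the remaining case $m$ is not a listener in $\Sigma$, so $\partial\rho$ has no pole on $\Gamma$ by (5) and Lemma 3(a).

Among agents that are not joints, $V_\pi$ moves only listeners, and its values lie in $\bar F$. We extend it by $V_\pi\zeta_i=0$. It then gives every joint the same velocity as the anchor.

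### 6.2 Listeners with one or two active constraints

Suppose first that the anchor is a single listener. It has no pole on $\Gamma$. By (2), the coefficient of $\zeta^2$ in $f_m$ at infinity and that of $\zeta^{-2}$ at zero are, in $(z,w)$ coordinates,

$$\Big(-\frac{w(\hat u_m)}{2\rho},\,0\Big)\qquad\text{and}\qquad\Big(0,\,-\frac{\rho\,z(\hat u_m)}{2}\Big). \tag{7}$$

These vectors are independent, because $x_m\ne g_m$.

Partition the other listeners of a scene into *units*:

- A single listener $b$ forms a unit by itself. Its *polar lines* are $z=z_b$ and $w=w_b$.
- A double listener $b$ with neighbors $a,l$ forms the unit $\{b,l\}$ if $l$ has neighbors $a,b$, and the unit $\{b\}$ otherwise. Its polar line is $\ell$.

The *points* of a unit are the intersections of its polar lines with $\Gamma$.

**Lemma 4.** In either scene, each unit $U$ has two distinct points $\pi,\pi^*$, and different units have no point in common. The agents of that scene, other than joints, that have a pole at $\pi$ are exactly the members of $U$. Moreover:

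(a) If $U=\{b\}$ is single, then $V_\pi x_b$ and $V_{\pi^*}x_b$ are independent, and $V_\pi\pi=0$.

(b) If $U$ is double, then $V_\pi x_c=\kappa_\pi Q_c(\pi)\nu$ for $c\in U$, with $\kappa_\pi\neq0$. The vectors $(Q_c(\pi))_{c\in U}$ and $(Q_c(\pi^*))_{c\in U}$ span $\bar F^{U}$, and $V_\pi$ moves both $\pi$ and $\pi^*$.

*Proof.* A scene with a listener contains $a$ and $m$. Let $F_0\subset\bar F$ be the algebraic closure of the field generated over $\mathbb Q$ by that scene's parameters and the coordinates of its agents other than joints. By Assumption 2, $\rho$ is transcendental over $F_0$. Thus no point with coordinates in $F_0$ lies on $\Gamma$.

All polar lines are defined over $F_0$. They are distinct, because the agents are distinct and no three are collinear. Their intersections and their possible points of tangency to $\Gamma$ have coordinates in $F_0$, so they are not on $\Gamma$. The same holds for the zeros of any nonzero polynomial over $F_0$ on such a line.

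The numerators $\beta_b+\hat u_b\cdot(x-x_b)$ and $Q_b(x)$ in (2) and (3) are nonzero at $x=x_b$. Hence each member of $U$ has a simple pole at each of two distinct points. Together with Lemma 3(a), this proves the first assertions.

(a) At the point with $z(\pi)=z_b$, only $w(f_b)$ has a pole. At the other point, only $z(f_b)$ does. This gives independence. The first point is determined by $z_b,x_m,\rho$, all of which its residue derivation kills. The second is symmetric.

(b) The formula follows from (3), with $\kappa_\pi$ the residue of $1/q$. For $y\in\ell$, apply $V_\pi$ to $y=\lambda_b(y)x_b+\lambda_l(y)x_l$. This gives

$$\nu\cdot V_\pi y=\kappa_\pi\sum_{c\in U}\lambda_c(y)Q_c(\pi). \tag{8}$$

Use $s$ as a coordinate on $\ell$. The two points are $s_0\pm\tau$, where $s_0=s(x_m)$ and $\tau^2=\rho-q(x_m)^2$. Thus $\tau$ is transcendental over $F_0$. It suffices to show that the following polynomials in $\tau$ are nonzero: the sum in (8) for $y=\pi$, the sum for $y=\pi^*$, and, when $|U|=2$, the determinant of the two vectors.

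Evaluate them at $s_0+\tau=0$. Since $Q_b(0)=-\beta_b$, and $Q_l(0)=0$ when $l\in U$, the values are

$$-\beta_b,\qquad-\beta_b\lambda_b(2s_0),\qquad-\beta_bQ_l(2s_0).$$

If $m\notin\{b,l\}$, these are nonzero by Assumption 2. If $m=l$, then $\lambda_b(2d)=-1$ and $Q_l(2d)=\gamma_l(d^2-D_l^2)\neq0$. If $m=b$, relabel when $|U|=2$, and use $\lambda_b(0)=1$ when $|U|=1$. ∎

### 6.3 A listener that belongs to both scenes

**Lemma 5.** A shared agent $b$ that is a listener in one scene is a listener in the other. It has the same neighbors, the same $\gamma_b,D_b$ and, if it is single, the same $g_b,k_b$ in both scenes.

*Proof.* The function $f_b$ is the same in both scenes. It either has poles on $\Gamma$ or has the growth (7). By Lemma 3, $b$ is a listener in both. By (3), (7) and Lemma 4, the polar coefficients of $f_b$ span the plane if $b$ is single, and span only the direction $\nu$ if it is double. So its type agrees.

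Use primes for the second description. The constraint with $a$ gives

$$\gamma_b(|r_{ba}|^2-D_b^2)=\gamma_b'(|r_{ba}|^2-D_b'^2).$$

The quantity $|r_{ba}|^2$ is not constant: it depends on $\zeta$ if $b\ne m$, and is strictly decreasing if $b=m$. Hence $\gamma_b=\gamma_b'$ and $D_b=D_b'$.

If $b$ is double, the common direction $\nu$ gives $r_{bl'}=\mu r_{bl}$ for a real function $\mu$. Comparing the two active constraints gives

$$(\mu-1)(\mu d^2+D_b^2)=0.$$

The second root would give $|r_{bl'}|=D_b^2/|d|<D_b$ initially, contrary to Assumption 1. Thus $l'=l$.

If $b$ is single, stationarity gives $\det(\hat u_b-\hat u_b',\,x_a-x_b)=0$. This expression is affine in $x_a$ and vanishes on $\Gamma$, so $\hat u_b=\hat u_b'$. The position $x_b$ is not constant, since $r_{ba}\cdot f_b>0$ initially. Therefore $k_b=k_b'$ and $g_b=g_b'$. ∎

### 6.4 Listeners from different scenes

Assumption 2 does not exclude coincidences between the scenes. The next lemma shows that the dynamics exclude them.

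**Lemma 6.** If a unit $U$ of $\Sigma$ and a unit $U'$ of $\Sigma'$ have a common point $\pi$, then $U=U'$.

*Proof.* A shared member of either unit has a pole at $\pi$, so it belongs to both. By Lemma 5 it has the same neighbors in both scenes, and then Lemma 4 gives $U=U'$.

Suppose therefore that no member of either unit is shared. Both scenes contain $a$ and $m$, so $m\notin U\cup U'$. The residue derivations at the points of these units consequently kill $x_m$. By Lemma 4, $V_\pi\pi=0$ for single units and $V_\pi\pi\ne0$ for double units. So the units have the same type.

**(a) Single units $\{b\}$ and $\{b'\}$.** Measure positions from $x_m$, and write $z=z_b$ and $w=w_b$. Positions are real and $x_b\ne x_{b'}$, so $z_b\ne z_{b'}$ and $w_b\ne w_{b'}$. A common point therefore gives $zw_{b'}=\rho$ or $wz_{b'}=\rho$. These equations are complex conjugates, so both hold. Thus $x_{b'}=(\rho/w,\rho/z)$, and we may take $\pi=(z,\rho/z)$.

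From (2),

$$V_\pi w=-\beta_b-\tfrac12z(\hat u_b)\Big(\frac\rho z-w\Big),\qquad V_\pi z_{b'}=\frac{z^2}{\rho}\Big[\beta_{b'}+\tfrac12w(\hat u_{b'})\Big(z-\frac\rho w\Big)\Big].$$

Applying $V_\pi$ to $z_{b'}=\rho/w$ gives

$$z^2w\Big[\beta_{b'}w+\tfrac12w(\hat u_{b'})(zw-\rho)\Big]=\rho^2\Big[\beta_b+\tfrac12z(\hat u_b)\Big(\frac\rho z-w\Big)\Big]. \tag{9}$$

Here $z(\hat u_b)=k_b(G-z)$ and $w(\hat u_{b'})=k_{b'}(G'-\rho/z)$, with $G,G'\in\mathbb C(x_m)$.

The two residue derivations of $U$ kill $x_m,\rho$ and act independently on $(z,w)$. Hence $z,w$ are algebraically independent over $\mathbb C(x_m,\rho)$, and (9) is an identity in them. Setting $w=0$ yields

$$\beta_b+\tfrac12k_b\rho\,(G/z-1)=0$$

identically in $z$. Thus $k_b\rho=2\beta_b$, contrary to Assumption 2.

**(b) Double units.** Let $b\in U$ have neighbors $a,l$, and let $b'\in U'$ have neighbors $a,l'$.

*Step 1: the polar lines coincide.* Otherwise the second point $\pi^*$ of $U$ is not a point of $U'$. The derivation $V_{\pi^*}$ moves $\pi$ but kills $x_m,\rho,x_{b'}$. Since $\pi$ is algebraic over these quantities and $x_{l'}$, it moves $l'$. So $l'$ belongs to a unit of $\Sigma'$ with point $\pi^*$, and $U'=\{b'\}$.

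Now $V_\pi$ moves $\pi^*$ but kills $x_m,\rho,x_{l'}$. Hence $l'$ is double, and $V_\pi$ moves its neighbor other than $a$. That neighbor can only be $b'$. But then $l'\in U'$, a contradiction.

*Step 2: the numerators are related.* Use the same $e,\nu$ for both units, and write $x_{b'}=\alpha_bx_b+\alpha_lx_l$ with $\alpha_b+\alpha_l=1$. We claim that, after exchanging the units if necessary,

$$Q_{b'}=\sum_{c\in U}\alpha_cQ_c\quad\text{on }\ell. \tag{10}$$

If either unit has two members, let it be $U$. Applying $\partial$ gives $\nu\cdot f_{b'}=\alpha_b\,\nu\cdot f_b+\alpha_l\,\nu\cdot f_l$. By (3), the difference of the two sides of (10) vanishes on $\Gamma$, so it is a multiple of $|x-x_m|^2-\rho$. By (4), it has no term linear in $q$. But $x_m\notin\ell$, because $m\notin\{b,l\}$. So the multiple is zero.

If both units have one member, then $V_\pi$ kills $x_{l'}$. Equation (8) gives $\lambda_b(x_{l'})=0$, that is, $l'=l$. Applying (8) to $y=x_{b'}$ at each of the two points shows that $Q_{b'}-\alpha_bQ_b$ vanishes at $\pi$ and $\pi^*$. It also vanishes at $x_l$. A quadratic with three distinct zeros on $\ell$ is zero, which proves (10).

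*Step 3: $\alpha_b$ and $\alpha_l$ are constant.* The leading coefficients in (10) give $\gamma_{b'}=\sum_{c\in U}\alpha_c\gamma_c$. This proves the claim unless $U=\{b,l\}$ and $\gamma_b=\gamma_l=\gamma_{b'}$. In that case, the linear coefficients in the first form of (4) give

$$e\cdot f_{b'}=\alpha_b\,e\cdot f_b+\alpha_l\,e\cdot f_l.$$

Hence $\partial\alpha_l=0$. Since $\alpha_l\in L$, it is constant.

*Step 4: $d^2$ is not constant.* If $l\to b$, this follows from (5). Otherwise $U=\{b\}$, and $V_\pi$ moves no other agent of that scene, so it kills $f_l$. A multiple $W$ of $V_\pi$ satisfies $Wr_{bl}=Jr_{bl}$, where $J$ is rotation by a right angle. If $d^2$ were constant, (5) would make $r_{bl}\cdot f_l$ a nonzero constant. Applying $W$ twice gives $-r_{bl}\cdot f_l=0$, a contradiction.

Finally, evaluate (10) at $x_{b'}$:

$$-\beta_{b'}=-\tfrac12\gamma_{b'}\alpha_b\alpha_l\,d^2-\sum_{c\in U}\beta_c\alpha_c^2 .$$

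Steps 3 and 4 force $\alpha_b\alpha_l=0$. Thus $b'$ is $b$ or $l$, and is shared. This is the required contradiction. ∎

## 7 Identifiability Results

We can now pass admissibility along a shortest path to the probe. Let $\delta(c)$ be the directed distance from $c$ to the probe in $\Sigma$.

**Lemma 7.** Every agent $b$ with $\delta(b)<\infty$ has an admissible arm whose other joints have smaller distance. If $b$ is a robot, it is also a listener in $\Sigma$ for some admissible arm.

*Proof.* We use induction on $\delta(b)$, starting with $(\text{probe};o)$. Choose $b\to a$ with $\delta(a)=\delta(b)-1$, and take the arm $(a_1,\dots,a_h;m)$ provided for $a$. By the distance bounds, $b$ is not a joint and has no arc to $a_1,\dots,a_{h-1}$. So it is a listener.

Call a derivation of $\bar F(\zeta_1,\dots,\zeta_h)$ a *$b$-motion* if it kills $E$, all $\rho_i$ and $\zeta_i$, and the positions of all agents of both scenes other than $b$ and the joints. There are $b$-motions giving $b$ any prescribed velocity if it is single, and velocity $\nu$ if it is double.

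Indeed, if $b$ belongs to a unit, Lemmas 4 and 6 show that suitable combinations of $V_\pi$ and $V_{\pi^*}$ do this. Otherwise $b$ is a single anchor. Replace the residue in (6) by the coefficient of $\zeta^2$ at infinity, or of $\zeta^{-2}$ at zero. Since $a,b$ are mutual, all $\partial\rho_i$ lie in $F$. Lemma 3(b) and (7) then give two independent $b$-motions.

We now construct an arm for $b$, and write $F^+$ for its field. Its anchor will be a neighbor of $b$. By Lemma 5, that anchor is shared whenever $b$ is. It remains to check algebraic independence.

(a) *Suppose $b\ne m$.* Let $l$ be the other neighbor of $b$ if it is double, and put $l=a$ if it is single. Take a $b$-motion $V$ with $Vx_b=Jr_{bl}$. It fixes the anchor and hence all joints. For the arm $(b;l)$, it therefore kills $F^+$ but not $z_b-z_l$. So $z_b-z_l$ is transcendental over $F^+$.

(b) *Suppose $b=m$ is double, with other neighbor $l$.* Then $(a_1,\dots,a_h,b;l)$ is an arm, and $F^+\subset F$. The $b$-motion with velocity $\nu$ kills $F^+$ but not $z_b-z_l$. This element of $F$ is thus transcendental over $F^+$, while $\zeta_1,\dots,\zeta_h$ are independent over $F$.

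(c) *Suppose $b=m$ is single.* The derivation $d/d\zeta$ gives every joint the velocity $y=(1,-\rho/\zeta^2)$, which is perpendicular to $r_{ba}$. Add the $b$-motion with velocity $-y$. The sum fixes all joints and moves only $b$, perpendicularly to $r_{ba}$. As in (a), the arm $(b;a)$ is admissible. ∎

**Theorem 8.** Let $\Sigma$ and $\Sigma'$ be scenes of any sizes that satisfy Assumptions 1–3 with the same probe path. Suppose that the visible robot of $\Sigma$ has a directed path to the probe. Then their records agree on some interval $[0,\epsilon]$ with $\epsilon>0$ if and only if they have the same core. In that case, corresponding core robots have the same trajectories near $t=0$.

*Proof.* If the scenes have the same core, then by Lemma 2, (2) and (3), their core robots satisfy the same analytic differential equations. The initial conditions and boundary paths also agree. Uniqueness of solutions gives equal trajectories.

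Conversely, equal records mean that the visible robot is shared. Let $b$ be any shared robot in the core of $\Sigma$. By Lemmas 7 and 5, it is a robot of $\Sigma'$ with the same neighbors and safety parameters and, if single, the same goal and gain. In particular, its neighbors are shared.

Following arcs from $v$, we conclude that the whole core of $\Sigma$ and its boundary are shared, with these data preserved. Every walk from $v$ to the probe in $\Sigma$ is therefore such a walk in $\Sigma'$. So the core of $\Sigma$ is contained in that of $\Sigma'$. Exchanging the scenes gives equality. ∎

**Remark.** None of the omissions in Definition 2 can be repaired from the initial record. The goal and gain of a double robot can vary in an open set without changing its motion, as observed in [2]. Agents other than the probe that cannot be reached from $v$ can be deleted. A robot with no path to the probe has a trajectory satisfying polynomial differential equations, so it can be replaced by an obstacle.

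Finitely many measurements carry the same information as the whole record.

**Corollary 9.** Fix $N$, $T>0$, and a rich probe path that is analytic on a neighborhood of $[0,T]$. Consider the scenes satisfying Assumptions 1–2 in which:

- there are at most $N$ robots and obstacles, and the obstacles are static;
- each robot keeps the same active constraints, with independent normals, on $[0,T]$;
- the visible robot has a directed path to the probe.

For almost every choice of $14N+1$ times in $(0,T)$, any two of these scenes whose records agree at those times have the same core.

*Proof.* We follow Sontag's dimension count [15]. There are finitely many pairs of active graphs, so fix one. A pair of scenes is then described by a vector $\vartheta$ of $n\le14N$ real numbers. The set of $\vartheta$ for which the two systems of rational equations have nonsingular solutions on $[0,T]$ is open. On this set,

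$$H(\vartheta,t)=|x_v(t)-x_{v'}(t)|^2$$

is analytic.

Suppose that $H(\vartheta,\cdot)\not\equiv0$ vanishes at all the sampling times. Each time is then a simple zero of some $t$-derivative of $H$. By the implicit function theorem, all such tuples of times lie in countably many smooth images of open subsets of $\mathbb R^n$. Their union has measure zero in $\mathbb R^{14N+1}$. Outside this union, equal samples imply equal records, and Theorem 8 applies. ∎

**Example.** Cores of every size occur on open sets of scenes. Place agents $j=0,\dots,N$ near the points $\big(j/2,\frac{\sqrt3}{2}(j\bmod2)\big)$, which form a strip of equilateral triangles. Let agent $0$ be the probe and robot $N$ be visible.

For small safety margins, the feasible velocities of robot $i$ form a perturbed, scaled translate of its Voronoi cell. This polygon has an edge corresponding to $i-1$ and, for $i<N$, a vertex corresponding to $\{i-1,i+1\}$. An open set of goals selects either face.

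If every robot selects the edge, one record determines all $N$ goals and gains. If robots $2,\dots,N-1$ select the vertex instead, they form a mutually constrained chain whose motion does not depend on their goals. The record still determines all their trajectories, and the goal and gain of robot $1$ at the far end.

## 8 Conclusions

We characterized what one probe and one visible robot reveal about a planar team that uses barrier-function QPs. Among scenes with generic initial positions, an exact record under rich probing is equivalent to the data of the core. Active constraints can conceal a robot's own task, but they expose the robots that it avoids. Keeping a robot out of sight therefore does not by itself protect its goal.

The result concerns uniqueness. It gives no bound on sensitivity to noise, which we expect to worsen with distance from the visible robot. It also does not exclude rival scenes whose initial positions are specially arranged to violate Assumption 2. Removing that assumption for rivals, treating three-dimensional teams, and determining what remains identifiable without a probe are left open.

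## References

[1] L. Wang, A. D. Ames and M. Egerstedt, "Safety barrier certificates for collisions-free multirobot systems," *IEEE Transactions on Robotics* 33, 2017.

[2] J. Grover, C. Liu and K. Sycara, "Parameter identification for multirobot systems using optimization-based controllers," arXiv:2009.13817, 2020.

[3] J. Grover, C. Liu and K. Sycara, "Feasible region-based identification using duality," arXiv:2011.04904, 2020.

[4] J. S. Grover, *System Identification and Control of Multiagent Systems Through Interactions*, PhD thesis, Carnegie Mellon University, 2023.

[5] M. Nguyen, J. Li, G. Qu and C. J. Tomlin, "Inverse safety filtering: Inferring constraints from safety filters for decentralized coordination," arXiv:2604.02687, 2026.

[6] M. Itkina, Y.-J. Mun, K. Driggs-Campbell and M. J. Kochenderfer, "Multi-agent variational occlusion inference using people as sensors," arXiv:2109.02173, 2021.

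[7] T. Qiu and D. Fridovich-Keil, "Inferring occluded agent behavior in dynamic games from noise corrupted observations," arXiv:2303.09744, 2023.

[8] J. M. Hendrickx, M. Gevers and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," arXiv:1803.05885, 2018.

[9] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636, 2024.

[10] R. Anantharaman, R. Vizuete, J. M. Hendrickx and A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943, 2026.

[11] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472, 2024.

[12] C. Fefferman, "Reconstructing a neural net from its output," *Revista Matemática Iberoamericana* 10, 1994.

[13] H. J. Sussmann, "Single-input observability of continuous-time systems," *Mathematical Systems Theory* 12, 1979.

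[14] L. Ljung and T. Glad, "On global identifiability for arbitrary model parametrizations," *Automatica* 30, 1994.

[15] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science* 12, 2002.
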